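# Seeding in Several Bases: Nuclei, Phase Diagrams, and the Price of Universality in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with an iid Gaussian matrix need not know the basis in which the signal is sparse, but belief propagation (BP) then requires a measurement rate above the spinodal $\alpha_{\rm BP}(\rho)$. Seeding matrices lower this rate to the signal density $\rho$, for one basis fixed in advance. We ask how much of the gain survives when one sensor must serve $m$ bases. We consider Gauss–Bernoulli signals and independent uniformly random bases, in the large size limit.

We first show that whenever BP succeeds on a Gaussian block matrix, the matrix has *nuclei* of all macroscopic sizes. A nucleus is a set of components that can be reconstructed when the others are replaced by Gaussian noise. This property makes sense for any matrix, and we study the smallest rate $\alpha_m$ at which some matrix has it in all $m$ bases. We prove that $\alpha_m\sim m\rho/2$ when $\rho\to0$ and $2\le m=o(\log(1/\rho))$. At small density, three bases therefore put the limit $\alpha=\rho$ out of reach of seeding. In general $\alpha_m$ is of order $\rho\min\{m,\log(e/\rho)\}$, and at fixed $\rho$ it tends to $\alpha_{\rm BP}$ as $m$ grows. For $m\ge2$, we attain every rate above $m\rho/2$ with polynomial-time, noise-stable reconstruction. The lower bounds apply to matrices with nuclei, and are not bounds on all polynomial-time algorithms.

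## I. Introduction

### A. Background on seeding and universality

Compressed sensing recovers a signal with $N$ components, of which about $K=\rho N$ are non-zero in a suitable basis, from $M=\alpha N$ linear measurements. Part of its appeal is that the basis can be chosen after the data are taken. An iid Gaussian (homogeneous) matrix has the same law in every orthonormal basis, so the same sensor serves all of them. This property is called universality.

With a homogeneous matrix, the data determine the signal as soon as $\alpha>\rho$. BP finds it only above a threshold $\alpha_{\rm BP}(\rho)$, which is of order $\rho\log(1/\rho)$ at small density. Krzakala, Mézard, Sausset, Sun and Zdeborová [1,2] closed this gap with seeding matrices. A small part of the signal is reconstructed first, and the reconstructed region then grows like a crystal. Their design refers to the coordinates of one particular basis, so it gives up universality.

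Is this loss necessary? One can stack one seeding matrix per basis, at rate $m\rho$ for $m$ bases. But [1] also introduced essentially triangular seeding matrices, called type (iii) there, in which only half of the entries are forced to vanish. The other half might be used to seed other bases. We determine how far this freedom, or that of any other seeding design, can be pushed.

### B. Our main results

The signal is Gauss–Bernoulli in one of $m$ independent uniformly random orthonormal bases. The measurement matrix may depend on the list of bases, but not on which one is used. The limit $N\to\infty$ is always taken first.

- **A necessary condition for BP to succeed.** In Sec. II we call a matrix *seeded* if it has nuclei of all sizes on a grid. The definition involves no block structure and allows unlimited computation. Every Gaussian block matrix on which BP succeeds is seeded, whatever its variance profile (Proposition 1). We write $\alpha_m(\rho)$ for the smallest rate of a matrix that is seeded in all $m$ bases.

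- **Each basis costs half a measurement per non-zero component.** Theorems 1 and 4 give
$$\alpha_m(\rho)=(1+o(1))\,\frac{m\rho}{2}\qquad\text{for }\rho\to0,\quad 2\le m=o(\log(1/\rho)).\tag{1}$$
The reason is that a seeded matrix in this regime must contain a triangle of about $KN/2$ nearly vanishing entries in each basis, while it has only $MN$ free parameters.

- **Return of the spinodal.** For all $\rho$ and $m$, and a universal $c>0$,
$$c\,\rho\min\{m,\log(e/\rho)\}\le\alpha_m(\rho)\le2\rho\min\{m,\log(e/\rho)\}.\tag{2}$$
At every fixed density, $\alpha_m\to\alpha_{\rm BP}$ as $m\to\infty$ (Theorem 2). A number of bases independent of $N$ thus suffices to make the gain from seeding arbitrarily small.

- **Redundant dictionaries.** For a tight frame that obeys an uncertainty principle, a seeded matrix needs a rate of order at least $\rho\log(1/\rho)$ at small density (Theorem 3). This covers a sum of two signals that are sparse in two random bases.

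- **Matrices that reach the bound.** For every $\rho$, every $m\ge2$ and every $\alpha>m\rho/2$, Sec. V constructs a matrix with polynomial-time reconstruction in each basis. The reconstruction is exact without noise, and its error is at most proportional to the noise otherwise (Theorem 4).

### C. Related works

- Spatial coupling entered compressed sensing in [5]. That it reaches $\alpha=\rho$ was found in [1,2] and proved by Donoho, Javanmard and Montanari [3], using the state evolution theorem of [4]. We use [3] and [4] as tools. Later work adapted the design to the Fourier basis [6] and optimized its parameters [7]. All these works fix one basis.

- Universality of iid matrices is classical [8]. For block-diagonal matrices, restricted isometry guarantees are known to depend on the basis [9,10]. Those results are sufficient conditions with logarithmic factors, and they do not address rates near $\rho$. Spatially coupled codes are universal over channels [11], which is a different notion.

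- Wu and Verdú [12] showed that homogeneous matrices allow stable reconstruction at every $\alpha>\rho$ with an unrestricted decoder. This holds in any fixed number of bases at once. The price found here is therefore the price of nucleation, since the data contain enough information.

- Several ingredients of our proofs are borrowed. The single-crossing property of the mean-squared error is from [13]. Treating a Gaussian background as a channel of bounded capacity follows Price and Woodruff [14]. Conditioning one bit on all the others is the EXIT argument of coding theory [15]. Lemma 4 is a quantitative version of the classical dimension count for generic translates of Schubert varieties [16]. The last decoding step is a variant of $\ell_1$ minimization with partly known support [21].

## II. Nuclei in probabilistic reconstruction

The components of $s\in\mathbb R^N$ are iid with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho<1$. We set $K=\rho N$. The bases $U_1,\dots,U_m$ are independent Haar orthogonal matrices, and one observes
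$$y=FU_js+\xi .$$
The $M\times N$ matrix $F$ may depend on all the bases. The index $j$ is known only to the decoder. Our lower bounds hold already for $\xi=0$.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. We write $A_D$ for the columns of $A$ in a set $D$, and $\|\cdot\|$ for the Euclidean or operator norm. The quantity ${\rm mmse}(s_D|Y)=\mathbb E\|s_D-\mathbb E[s_D|Y]\|^2$ is computed with the matrix held fixed. Logarithms are natural.

### A. The scalar channel

Let $\mathcal E(\gamma)$ be the minimum mean-squared error of $s_1$ given $\sqrt\gamma\,s_1+z$, with $z$ standard Gaussian. Revealing whether $s_1=0$ shows that $\mathcal E(\gamma)\ge\rho/(1+\gamma)$. The derivative $\mathcal E'$ is minus the mean square of the posterior variance [13]. Jensen's inequality and $\mathbb Es_1^4=3\rho$ therefore give
$$-3\rho\le\mathcal E'(\gamma)\le-\mathcal E(\gamma)^2.\tag{3}$$

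Define $w(\gamma)$ by
$$\frac1{w(\gamma)}=\frac1{\mathcal E(\gamma)}-\gamma .$$
It is the variance of the Gaussian variable that has the same error as $s_1$ at signal-to-noise ratio $\gamma$. By (3), the right-hand side is non-decreasing, and it equals $1/\rho$ at $\gamma=0$. Hence $\mathcal E$ decreases from $\rho$ to $0$, we have $\mathcal E(\gamma)\le w(\gamma)\le\rho$, and
$$\frac{w(\gamma)}{1+u\,w(\gamma)}\le\mathcal E(u)\qquad\text{for }0\le u\le\gamma.\tag{4}$$

The spinodal of homogeneous matrices is
$$\alpha_{\rm BP}(\rho)=\sup_{\gamma>0}\gamma\,\mathcal E(\gamma)\le2\rho\log(e/\rho).\tag{5}$$
For the inequality, apply soft thresholding at level $\lambda=\sqrt{2\log(1/\rho)}$ in unit noise. Its risk is at most $e^{-\lambda^2/2}$ at zero and at most $1+\lambda^2$ everywhere.

### B. Seeding without blocks

**Definition.** A set $D\subset\{1,\dots,N\}$ is a *$\gamma$-nucleus* of a matrix $A$ if
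$${\rm mmse}(s_D\,|\,Y)\le|D|\,\mathcal E(\gamma),\qquad Y=A_Ds_D+\sqrt{w(\gamma)}\,A_{D^c}z,\tag{6}$$
where $z$ is an independent standard Gaussian vector. The matrix is *$(\gamma,L)$-seeded* if it has a $\gamma$-nucleus of size $\lfloor\ell N/L\rfloor$ for each $\ell=1,\dots,L-1$.

We define $\alpha_m(\rho)$ as the infimum of the rates $\alpha$ with the following property. For every $\gamma>0$ and every integer $L\ge2$, w.h.p. there is a matrix $F$ with at most $\alpha N$ rows such that $FU_1,\dots,FU_m$ are all $(\gamma,L)$-seeded.

Being seeded depends only on the row space, and is preserved when rows are added or columns are permuted. The rate $\alpha_m$ is non-decreasing in $m$.

To check (6) for a random matrix, we will use the following remark. Suppose some estimator has squared error at most $aN$ w.h.p. Project it on the ball of radius $\sqrt N$, which contains $s_D$ w.h.p. The squared error is then always at most $2N+2\|s\|^2$, so by Cauchy–Schwarz the exceptional event contributes $o(N)$ to its mean. By Markov's inequality, ${\rm mmse}(s_D|Y)\le(a+o(1))N$ w.h.p. over the matrix.

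### C. Belief propagation builds nuclei of every size

Consider the Gaussian block matrices of [1]. Row block $q$ has $a_qN$ rows, column block $p$ has $n_pN$ columns, and the entries in block $(q,p)$ are independent $\mathcal N(0,J_{qp}/N)$. The profile is arbitrary but does not depend on $N$. Zero rows are discarded. The noiseless Bayes-optimal density evolution is
$$E_p^0=\rho,\qquad E_p^{t+1}=\mathcal E(\Gamma_p(E^t)),\qquad\Gamma_p(E)=\sum_q\frac{a_qJ_{qp}}{\sum_rJ_{qr}n_rE_r}.\tag{7}$$
We say that *BP succeeds* if $E_p^t\to0$ for every $p$.

We use the state evolution theorem of Javanmard and Montanari ([4], Theorem 1, applied as in Sec. 3.5 there). For fixed $t$, it shows that the empirical error per component of approximate message passing in block $p$ converges almost surely to $E_p^t$. The theorem allows the signal law and the Lipschitz denoiser to depend on the block. With the posterior mean as denoiser, $\mathcal E$ in (7) is then replaced by the error function of that block.

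**Proposition 1.** *If BP succeeds on a Gaussian block matrix, then for every $\gamma$ and $L$ this matrix is $(\gamma,L)$-seeded w.h.p.*

*Proof.* Write $E_p^t=\mathcal E(\gamma_p^t)$, with $\gamma_p^0=0$. Recursion (7) is monotone, so each $\gamma_p^t$ is non-decreasing in $t$, and it tends to infinity. Let $t_p$ be the first time at which $\gamma_p^t>\gamma$.

Let $D$ consist of the $\lfloor\ell N/L\rfloor$ components with the smallest $t_p$. This may require splitting one block, which does not change (7). A piece of size $o(N)$ affects no empirical law and can be ignored. Let $t_*$ be the largest $t_p$ in $D$. Outside $D$ we have $\gamma_p^t\le\gamma$ for all $t<t_*$.

Now run message passing on the observation $Y$ of (6). Use the Gauss–Bernoulli prior in $D$ and the prior $\mathcal N(0,w)$ outside, where $w=w(\gamma)$. The errors $\tilde E^t$ obey (7) with the error function $\mathcal E_p=\mathcal E$ in $D$ and $\mathcal E_p(u)=w/(1+uw)$ outside. They start from $\tilde E^0_p=\mathcal E_p(0)\le\rho$.

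If $\tilde E^{t-1}\le E^{t-1}$ in all blocks, then $\tilde E_p^t\le\mathcal E_p(\gamma_p^t)$. For $t<t_*$, this is at most $E_p^t$ by (4). By induction, $\tilde E^{t_*-1}\le E^{t_*-1}$. Hence every block of $D$ satisfies
$$\tilde E_p^{t_*}\le\mathcal E(\gamma_p^{t_*})<\mathcal E(\gamma).$$
State evolution and the remark of Sec. II B give (6). ∎

The proposition also covers the mismatched and learned signal models of [1]. In their density evolution, block $p$ sees a Gaussian channel of signal-to-noise ratio $\hat m_p^2/\hat q_p$, where
$$\hat m_p=\sum_q\frac{a_qJ_{qp}}{v_q},\qquad\hat q_p=\sum_q\frac{a_qJ_{qp}}{v_q^2}\sum_rJ_{qr}n_rE_r,$$
and $v_q>0$ are the assumed variances. Cauchy–Schwarz gives $\hat m_p^2/\hat q_p\le\Gamma_p(E)$. Their errors therefore dominate those of (7), so their success implies that of (7).

There are two consequences. First, suppose that for every $j$ the row space of $FU_j$ contains the rows of a Gaussian block matrix on which BP succeeds. Then $F$ has rate at least $\alpha_m$, however these $m$ block matrices are correlated. Second, on a homogeneous matrix with $\alpha>\alpha_{\rm BP}$ we have $\gamma^{t+1}=\alpha/\mathcal E(\gamma^t)\ge(\alpha/\alpha_{\rm BP})\gamma^t$, so BP succeeds in every basis. Thus
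$$\alpha_m\le\alpha_{\rm BP}.\tag{8}$$

## III. Analysis: what a nucleus requires from the matrix

This section concerns an arbitrary deterministic matrix $A$ of rank $M$, with a $\gamma$-nucleus $D$. We write $w=w(\gamma)$ and $b_i=\mathbf 1\{s_i\ne0\}$ for $i\in D$. The vector of the other indicators is $b_{-i}$.

### A. Normal form and exact measurements

We may take the rows of $A$ orthonormal, so that $A_DA_D^T+A_{D^c}A_{D^c}^T=I$. A rotation of the rows makes both terms diagonal. Row $A^\mu$ then has weight $\lambda_\mu=\|A^\mu_{D^c}\|^2$ outside $D$, and the restrictions $A_D^\mu$ are orthogonal with squared norms $1-\lambda_\mu$. The observation (6) becomes
$$Y_\mu=\langle A_D^\mu,s_D\rangle+\sqrt{w\lambda_\mu}\,z_\mu,\tag{9}$$
with independent standard Gaussian $z_\mu$.

We will give the decoder $d$ of these measurements without their noise. They form a vector $X=\sum_{i\in D}c_is_i$, with $c_i\in\mathbb R^d$. Let $C_i=\sum_{k\ne i}b_kc_kc_k^T$. Set $\tau_i=c_i^TC_i^+c_i$ if $c_i$ is in the range of $C_i$, and $\tau_i=\infty$ otherwise. Here $C_i^+$ is the pseudo-inverse. Observing $c_is_i+\mathcal N(0,vC_i)$ is equivalent to observing $s_i$ through a scalar Gaussian channel of signal-to-noise ratio $\tau_i/v$.

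**Lemma 1.** *We have $\rho\sum_{i\in D}\mathbb E\dfrac{\tau_i}{1+\tau_i}\le d$.*

*Proof.* If $b_i=1$, then $\tau_i/(1+\tau_i)=c_i^T(\sum_kb_kc_kc_k^T)^+c_i$. The sum of these numbers over all $i$ with $b_i=1$ is the rank of $\sum_kb_kc_kc_k^T$, which is at most $d$. Take expectations, using that $\tau_i$ is independent of $b_i$. ∎

As a first application, reveal all $M$ measurements exactly, and reveal $b_{-i}$ when estimating $s_i$. Then
$$|D|\,\mathcal E(\gamma)\ge\sum_i\mathbb E\,\mathcal E(\tau_i)\ge\sum_i\mathbb E\frac{\rho}{1+\tau_i}\ge\rho|D|-M.$$
Taking $|D|=\lfloor(L-1)N/L\rfloor$ with $\gamma$ and $L$ large gives
$$\alpha_m\ge\rho.\tag{10}$$

### B. Rows that are blind to the outside

At small density, locating a non-zero component takes about $\log(1/\rho)$ nats. A row with appreciable weight outside $D$ carries only a bounded amount of information. Unless such rows are very numerous, the nucleus therefore needs one nearly blind row per non-zero component.

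**Lemma 2.** *Let $\rho<1/2$ and $\Lambda=\log\frac{1-\rho}\rho$. Suppose $\mathcal E(\gamma)=\delta\rho$ with $\delta\le1/27$. For $0<\eta<1$, the number $d$ of rows with $\lambda_\mu\le\eta^2$ satisfies*
$$d\ge\rho|D|-3\delta^{1/3}K-\frac1\Lambda\left[3K+\frac M2\log\Big(1+\frac1{\delta\eta^2}\Big)\right].\tag{11}$$

*Proof.* We bound the conditional entropy $H(b|Y)$ from both sides.

*Upper bound.* Let $\hat s=\mathbb E[s_D|Y]$, and guess $b_i=1$ when $|\hat s_i|>\delta^{1/3}$. A wrong guess requires $0<|s_i|\le2\delta^{1/3}$ or $|\hat s_i-s_i|>\delta^{1/3}$. By (6) and Markov's inequality, the mean fraction of wrong guesses is at most $u\rho$, where $u=3\delta^{1/3}\le1$. The binary entropy is concave and bounded by the increasing function $p\log(e/p)$. Therefore
$$H(b|Y)\le uK\log\frac e{u\rho}\le K(2+u\Lambda).\tag{12}$$

*Lower bound.* Let $X$ be the noiseless values of the $d$ rows, and let $Y'$ be the other components of $Y$. Both $b$ and $X$ are functions of $s_D$. Also, each component of $Y'$ has signal variance at most $\rho$ and noise variance at least $\delta\rho\eta^2$. The capacity of the Gaussian channel then gives
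$$H(b|Y)\ge H(b|X,Y')\ge H(b|X)-I(s_D;Y')\ge H(b|X)-\frac M2\log\Big(1+\frac1{\delta\eta^2}\Big).\tag{13}$$

By the chain rule,
$$H(b|X)\ge\sum_iH(b_i|X,b_{-i})=\sum_i\mathbb E\,h(\tau_i),\qquad h(\tau)=H(b_1|\sqrt\tau s_1+z).$$
Let $p_1$ and $p_0$ be the densities of $\mathcal N(0,1+\tau)$ and $\mathcal N(0,1)$. The posterior probability of $b_1=1$ is at most $e^{-\Lambda}p_1/p_0$. Keeping only the contribution of the event $b_1=1$, we get
$$h(\tau)\ge\rho\,[\Lambda-{\rm KL}(p_1\|p_0)]\ge\rho(\Lambda-\tau/2).$$
Since $h\ge0$, we may divide the right-hand side by $1+\tau$. This gives $h(\tau)\ge\rho\Lambda/(1+\tau)-\rho/2$, which also holds at $\tau=\infty$. Lemma 1 now yields
$$H(b|X)\ge\Lambda(\rho|D|-d)-K/2.$$
Combining this with (12) and (13) proves (11). ∎

### C. Rows that favor the nucleus

At any density, a nucleus needs extensively many rows whose signal-to-noise ratio in (9) is nearly $\gamma$ or more.

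**Lemma 3.** *For $0<\gamma'<\gamma$, the number $d$ of rows with $1-\lambda_\mu>\gamma'w\lambda_\mu$ satisfies*
$$d\ge\frac{\mathcal E(\gamma)^2(\gamma-\gamma')}{6(1+\gamma)}\,|D|.$$

*Proof.* Let $X$ be the noiseless values of these rows, and let $R=\sqrt{\gamma'}s_D+z'$ with fresh standard Gaussian noise. The other rows measure $s_D$ along orthogonal directions, with signal-to-noise ratios at most $\gamma'$. They can be simulated by projecting $R$, rescaling and adding independent noise. Hence ${\rm mmse}(s_D|Y)\ge{\rm mmse}(s_D|X,R)$.

To estimate $s_i$, reveal also $b_{-i}$. Given $b_{-i}$ and the other components of $R$, the variables $s_k$ with $k\ne i$ are independent Gaussians with known means and variances $b_k/(1+\gamma')$. Thus $R_i$ and $X$ together amount to a scalar channel of ratio $\gamma'+(1+\gamma')\tau_i$. By (3),
$$\mathcal E(\gamma')-\mathcal E(\gamma'+(1+\gamma')\tau)\le\min\{\rho,\,3\rho(1+\gamma)\tau\}\le6\rho(1+\gamma)\frac\tau{1+\tau}.$$
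Summing over $i$ and using Lemma 1 and (6), we obtain
$$|D|\,\mathcal E(\gamma)\ge|D|\,\mathcal E(\gamma')-6(1+\gamma)d.$$
Finally, (3) gives $\mathcal E(\gamma')-\mathcal E(\gamma)\ge\mathcal E(\gamma)^2(\gamma-\gamma')$. ∎

## IV. The phase diagrams

We now show that one row space cannot meet these requirements in too many bases. We use three standard facts.

1. For $\eta\le1$, the $a\times b$ matrices with orthonormal columns have an $\eta$-net in operator norm that consists of at most $(3/\eta)^{ab}$ such matrices. This follows by comparing volumes.
2. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix $G$ lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ [18]. The matrix $G(G^TG)^{-1/2}$ has the law of $b$ columns of a Haar matrix.
3. Consider a function of fewer than $N$ columns of an $N\times N$ Haar matrix that is 1-Lipschitz in Frobenius norm. It exceeds its median by $t$ with probability at most $Ce^{-cNt^2}$, for universal $C,c>0$ [19].

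### A. Small density: half a measurement per basis

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,\delta,\rho_0>0$ and an integer $L$ with the following property. Let $\rho\le\rho_0$ and $m\ge1$, and define $\gamma$ by $\mathcal E(\gamma)=\delta\rho$. Then w.h.p. every matrix $F$ for which all the $FU_j$ are $(\gamma,L)$-seeded has*
$$M\ge K\min\Big\{(1-\varepsilon)\frac m2,\ c\log\frac1\rho\Big\}.\tag{14}$$

The proof rests on a count of nearly vanishing entries. Each of them costs a factor of order $\eta$ in probability, while each free parameter of $F$ gains a factor of order $1/\eta$.

**Lemma 4.** *Let $\eta\le1/3$. Consider the event that some $M$-dimensional subspace of $\mathbb R^N$ contains, for every $j$, orthonormal vectors $v_{j1},\dots,v_{jk}$ with the following property: there are sets of coordinates $Z_{jr}$ such that*
$$\|(U_j^Tv_{jr})_{Z_{jr}}\|\le\eta\quad\text{for all }r,\qquad\sum_r|Z_{jr}|\ge Z.$$
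*This event has probability at most*
$$(3/\eta)^{MN+mMk}\left[2^{3Nk/2}(3\eta)^{Z-k^2}\right]^m.\tag{15}$$

*Proof.* Let $v$ be uniform on the unit sphere of $\mathbb R^n$, and let $\Pi$ be an orthogonal projection of rank $d$. Write $v=g/\|g\|$ with $g$ standard Gaussian. Markov's inequality gives
$$\mathbb P(\|\Pi v\|\le a)\le\mathbb E\exp\frac{\|g\|^2-a^{-2}\|\Pi g\|^2}4\le2^{n/2}a^d.\tag{16}$$

Write $(v_{j1},\dots,v_{jk})=QQ_j$, where $Q$ is $N\times M$, $Q_j$ is $M\times k$, and both have orthonormal columns. Replace $Q$ and the $Q_j$ by points of $\eta$-nets. The vectors remain orthonormal and satisfy the hypothesis with $3\eta$ in place of $\eta$. There are at most $(3/\eta)^{MN+mMk}$ choices of net points and $2^{mNk}$ choices of sets. Fix one choice of each.

For a given $j$, the vectors $U_j^Tv_{jr}$ form a uniformly random orthonormal system. Given its predecessors, the $r$-th vector is uniform on the sphere of their orthogonal complement. This complement meets the coordinate subspace of $Z_{jr}$ in dimension at least $|Z_{jr}|-k$. By (16), the $r$-th condition has conditional probability at most $2^{N/2}(3\eta)^{|Z_{jr}|-k}$. Multiply over $r$ and over the independent bases, and take the union bound. ∎

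*Proof of Theorem 1.* Set $L=\lceil12/\varepsilon\rceil$, $\delta=(12L)^{-3}$ and $\eta=e^{-16/\varepsilon}$. Choose $c$ and then $\rho_0$ so small that, for $\rho\le\rho_0$,
$$\frac1\Lambda\left[3+\frac c2\log\frac1\rho\,\log\Big(1+\frac1{\delta\eta^2}\Big)\right]\le\frac1{4L},\qquad\rho+c\rho\log\frac1\rho\le\frac\varepsilon8.$$
Suppose that $F$ is seeded in all the bases and violates (14). After adding rows, its rank $M$ is the integer part of the right-hand side of (14).

Fix $j$, and let $D_\ell$ be a nucleus of $FU_j$ of size $\lfloor\ell N/L\rfloor$. By Lemma 2, the row space of $FU_j$ has a subspace whose unit vectors have norm at most $\eta$ outside $D_\ell$. For large $N$, its dimension is at least
$$\rho|D_\ell|-\frac K{2L}\ge(\ell-1)\frac KL.$$
For $\ell=2,\dots,L-1$ in turn, we can therefore choose $\lfloor K/L\rfloor$ orthonormal vectors in this subspace that are orthogonal to all those chosen before. We attach the set $D_\ell^c$ to each of them.

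This produces $k\le K$ vectors. For large $N$, their sets have total size at least
$$\Big\lfloor\frac KL\Big\rfloor\sum_{\ell=2}^{L-1}N\Big(1-\frac\ell L\Big)\ge\Big(1-\frac3L\Big)\frac{KN}2=:Z.$$
So the event of Lemma 4 occurs for the row space of $F$.

In the logarithm of (15), the coefficient of $\log(1/\eta)$ is at most
$$MN+mK(M+K)-mZ\le mKN\left[\frac{1-\varepsilon}2+\frac\varepsilon8-\frac12+\frac\varepsilon8\right]=-\frac\varepsilon4\,mKN.$$
The remaining terms total at most $(\tfrac98\log3+\tfrac32\log2)\,mKN\le3mKN$. Since $\log(1/\eta)=16/\varepsilon$, the event has probability at most $e^{-mKN}$. ∎

Theorem 4 below gives $\alpha_m\le m\rho/2$ for $m\ge2$, and hence $\alpha_1\le\rho$. Together with Theorem 1, this proves (1). Together with (5) and (8), it proves the upper bound in (2). The lower bound in (2) follows from Theorem 1 with $\varepsilon=1/2$ when $\rho\le\rho_0$, and from (10) otherwise.

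### B. Many bases: return of the spinodal line

**Theorem 2.** *For every $\rho\in(0,1)$ there is a constant $C_\rho$ such that, for all $m\ge2$,*
$$\alpha_{\rm BP}-C_\rho\Big(\frac{\log m}m\Big)^{1/5}\le\alpha_m\le\alpha_{\rm BP}.$$

*Proof.* The upper bound is (8). By (10), we may assume $\alpha_{\rm BP}>\rho$. The function $\gamma\mathcal E(\gamma)$ tends to $\rho$ at infinity ([12], Theorem 2), so it attains its supremum $g=\alpha_{\rm BP}$ at some $\gamma$. At this point $g<1$ and $\gamma w=g/(1-g)$. The constants $c_1,c_2$ below depend only on $\rho$.

For $0<\theta<\sqrt g/8$, set
$$\alpha=(\sqrt g-4\theta)^2,\qquad g'=(\sqrt g-\theta)^2,\qquad\gamma'=\frac{g'}{(1-g')w},\qquad L=\Big\lceil\frac9{\theta^2}\Big\rceil.$$
Then $\gamma-\gamma'\ge\theta\sqrt g/w$. Let $F$ have $\lfloor\alpha N\rfloor$ orthonormal rows, and suppose that each $FU_j$ has a $\gamma$-nucleus $D_j$ of size $\lfloor N/L\rfloor$.

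The rows counted in Lemma 3 are those with $1-\lambda_\mu>g'$. So $F(U_j)_{D_j}$ has at least $d=c_1\theta^3N$ singular values above $\sqrt g-\theta$. Replace $F$ by a point $\tilde F$ of a $\theta$-net. These singular values remain above $\sqrt g-2\theta$.

Now fix $\tilde F$ and a set $D$ of this size. By fact 2, w.h.p.
$$\|\tilde F(U_j)_D\|\le\frac{\sqrt\alpha+L^{-1/2}}{1-L^{-1/2}}+o(1)\le\sqrt g-3\theta.$$
Consider the Frobenius distance from $\tilde F(U_j)_D$ to the set of matrices of norm at most $\sqrt g-3\theta$. It is a 1-Lipschitz function of $(U_j)_D$, with median zero. If there are $d$ singular values above $\sqrt g-2\theta$, this distance is at least $\theta\sqrt d$. By fact 3, that has probability at most $Ce^{-c_2\theta^5N^2}$.

The bases are independent, so a suitable $F$ exists with probability at most
$$(3/\theta)^{N^2}\left[2^NCe^{-c_2\theta^5N^2}\right]^m.$$
This tends to zero if $c_2m\theta^5>\log(3/\theta)$, and then $\alpha_m\ge\alpha\ge g-8\theta$. Take $\theta$ to be a large multiple of $(\log m/m)^{1/5}$. If this value is not below $\sqrt g/8$, the claim is trivial for large $C_\rho$. ∎

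A homogeneous matrix is equally good in every basis. By Theorem 2, its threshold for being seeded is therefore exactly $\alpha_{\rm BP}$. Definition (6) thus recovers both noiseless transitions of [1], $\rho$ for the best matrix and $\alpha_{\rm BP}$ for the homogeneous one, although it mentions no algorithm.

### C. Redundant dictionaries

Let the signal now be $\Psi s$, where $\Psi$ is an $n\times N$ matrix with orthonormal rows. Following Lyubarskii and Vershynin [17], we say that $\Psi$ obeys an uncertainty principle with parameters $x,\nu\in(0,1)$ if $\|\Psi_D\|\le\nu$ whenever $|D|\le xN$. In that case no measurement can be blind to the outside of a small nucleus.

**Theorem 3.** *There are $c,\delta,\rho_0>0$ and $L$, depending only on $x$ and $\nu$, with the following property. Let $\Psi$ obey this uncertainty principle, and let $\rho\le\rho_0$, $N\ge4L$ and $\mathcal E(\gamma)=\delta\rho$. If $F\Psi$ is $(\gamma,L)$-seeded, then $F$ has at least $cK\log(1/\rho)$ rows.*

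*Proof.* Take $L=\lceil1/x\rceil$, $\delta=(12L)^{-3}$ and $\eta^2=(1-\nu^2)/2$. Choose $\rho_0$ so that $\Lambda\ge12L$. Let $D$ be a nucleus of size $\lfloor N/L\rfloor$, so that $\rho|D|\ge3K/(4L)$.

A unit vector in the row space of $F\Psi$ has the form $\Psi^Tf$ with $\|f\|=1$. Its weight outside $D$ is at least $1-\nu^2>\eta^2$. Thus $d=0$ in Lemma 2, and (11) gives
$$M\log\Big(1+\frac1{\delta\eta^2}\Big)\ge\frac{K\Lambda}{2L}.\qquad∎$$

Random tight frames obey an uncertainty principle ([17], Theorem 4.1). So does $\Psi=(U_1,U_2)/\sqrt2$ for two Haar bases of $\mathbb R^n$. Indeed, for fixed unit vectors we have $\mathbb P(|u^TU_1^TU_2v|>1/4)\le2e^{-n/32}$. For small $x$, a union bound over supports and $1/4$-nets shows that w.h.p. every submatrix of $U_1^TU_2$ with at most $2xn$ rows and columns has norm at most $1/2$. This gives $\nu^2=3/4$.

## V. Shared triangular matrices: reaching the bound

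**Theorem 4.** *Let $0<\rho<1$, $m\ge2$ and $\alpha>m\rho/2$, and let $L_0\ge2$ be an integer. From the Haar bases one can construct, in randomized polynomial time, a matrix $F$ with at most $\alpha N$ rows such that the following hold for every $j$.*

*(a) For each $\gamma>0$, the matrix $FU_j$ is $(\gamma,L_0)$-seeded w.h.p.*

*(b) A bounded number of message passing iterations, followed by one convex program, maps $y=FU_js+\xi$ to an estimate $\hat x$. W.h.p., it satisfies $\|\hat x-s\|\le C\|\xi\|$ for all $\xi$, where $C$ does not depend on $N$.*

### A. Why can two bases share a row?

In a triangular matrix, the early rows have many prescribed entries and the late rows have few. A vector in $\mathbb R^N$ can satisfy almost $N$ generic linear conditions at a bounded cost in norm. It can therefore be an early row for one basis and a late row for another. To treat odd $m$ as well, we place the bases on a cycle and let each share half of its rows with either neighbor.

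For the diagonal blocks we use [3], Corollary 1.8. For every $\beta>\rho$, it provides random matrices $B$ with $n$ columns and, for large $n$, at most $\beta n$ rows. Their message passing iterates $\Phi_t$ satisfy
$$\lim_{t\to\infty}\limsup_{n\to\infty}\frac1n\|\Phi_t(Bs)-s\|^2=0\quad\text{almost surely}.\tag{17}$$
These matrices are made of a bounded number of Gaussian, identity and zero blocks, and their norm is bounded w.h.p.

Choose $\beta>\rho$ and a multiple $L\ge3$ of $L_0$ such that $m\beta(1+2/L)/2<\alpha$. Cut the coordinates at the points $\lfloor\ell N/L\rfloor$ into blocks $I_1,\dots,I_L$. For each block, draw a matrix $B_\ell$ as above. Split its rows into two halves $B_\ell^+$ and $B_\ell^-$, padded with zero rows to the common height $\lceil\beta(N/L+1)/2\rceil$.

Let $V_{j\ell}$ consist of the columns of $U_j$ in $I_\ell\cup\dots\cup I_L$. For $j$ modulo $m$ and $3\le\ell\le L$, set
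$$\ell'=L+3-\ell,\qquad P_{j\ell}=(V_{j\ell},\,V_{j+1,\ell'}).$$
This matrix has at most $N(1-1/L)+2$ columns. Represent its two parts by independent Gaussian matrices $G,G'$, as in fact 2. Then w.h.p.
$$\sigma_{\min}(P_{j\ell})\ge\frac{\sigma_{\min}\big((G,G')\big)}{\|(G,G')\|}\ge\frac1{5L}.$$

We put into $F$ the rows
$$f_{j\ell}=(B_\ell^+,\,0,\,B_{\ell'}^-,\,0)\,(P_{j\ell}^TP_{j\ell})^{-1}P_{j\ell}^T,$$
where the two zeros fill the remaining columns of $V_{j\ell}$ and of $V_{j+1,\ell'}$. By construction,
$$f_{j\ell}U_j=(*,\dots,*,B_\ell^+,0,\dots,0),\qquad f_{j\ell}U_{j+1}=(*,\dots,*,B_{\ell'}^-,0,\dots,0).$$
For $\ell=1,2$ and each $j$, we add the unshared rows $B_\ell\,((U_j)_{I_\ell})^T$.

The total number of rows is at most $m\beta N(1+2/L)/2+O(1)$, and $\|F\|$ is bounded w.h.p. For every $j$, a subset of the rows of $FU_j$ forms a block lower-triangular matrix $T$ with diagonal blocks $B_1,\dots,B_L$. The rate left over is used for $\lfloor\varepsilon N\rfloor$ further rows with iid $\mathcal N(0,1/N)$ entries, for some $\varepsilon>0$. These are needed only in Appendix A.

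### B. Growth of the reconstructed region

An iteration of $\Phi_t$ uses matrices of bounded norm, the scalar posterior mean, and block averages of its derivative [3]. For the Gauss–Bernoulli law, the posterior mean is $R\mapsto c_1R/(1+c_2e^{-c_3R^2})$ with positive constants. Its first two derivatives are bounded. For fixed $t$, the map $\Phi_t$ is therefore Lipschitz on balls of radius $O(\sqrt n)$, with a constant independent of $n$.

With (17), this gives the following stability property of each block. For every $\zeta>0$ there are $t$ and $\zeta''>0$ such that, w.h.p.,
$$\|\Phi_t(B_\ell s_{I_\ell}+\xi)-s_{I_\ell}\|\le\zeta\sqrt N\quad\text{for all }\|\xi\|\le\zeta''\sqrt N.\tag{18}$$

We decode the blocks in order, subtracting each time the estimated contribution of the earlier ones. Call the result $\tilde x$. For every $\zeta>0$, there are iteration numbers and $\zeta'>0$ such that, w.h.p.,
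$$\|\tilde x(Ts+\xi)-s\|\le\zeta\sqrt N\quad\text{for all }\|\xi\|\le\zeta'\sqrt N.\tag{19}$$

This follows by induction on the number of blocks. Apply (18) to the last block with accuracy $\zeta/2$. Let $C_T$ be a bound on $\|T\|$, and decode the earlier blocks to accuracy $\min\{\zeta/2,\zeta''/(2C_T)\}$. Take the tolerance $\zeta'$ that the induction hypothesis provides for them, reduced if necessary to $\zeta''/2$. The total perturbation seen by the last block is then at most $\zeta''\sqrt N$, as (18) requires.

The rows used to decode $D=I_1\cup\dots\cup I_\ell$ vanish outside $D$, so the Gaussian term in (6) does not affect them. Since $\zeta$ is arbitrary, the remark of Sec. II B shows that $D$ is a $\gamma$-nucleus w.h.p., for each $\gamma$. As $L_0$ divides $L$, this proves part (a). Part (b) is derived from (19) in Appendix A.

## VI. Conclusion

For Gauss–Bernoulli signals in random bases, the gain from seeding and the universality of the sensor trade off against each other. At small density and for $2\le m=o(\log(1/\rho))$, seeding $m$ bases takes $(1+o(1))mK/2$ measurements, and triangular matrices achieve this. With sufficiently many bases, no seeded matrix improves appreciably on the homogeneous one.

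Our lower bounds do not cover decoders that work without nuclei, such as algebraic methods or peeling on sparse graphs. The simplest versions of these share even less. If such a method uses a rational matrix of rank $k$ in each basis, it needs $M\ge\min\{mk,N\}$, because there are countably many such matrices and their rotated row spaces are almost surely in general position. Whether some other efficient, noise-stable method beats $m\rho/2$ in the regime of (1) is open. So is the exact value of $\alpha_m$ at a fixed density for $m\ge3$.

## Appendix A: Exact and stable reconstruction

We prove Theorem 4(b). Let $S$ be the support of $s$. Let $G$ be the additional Gaussian rows, written in basis $j$. They are still iid and are independent of $(T,s)$. Let $A$ be $T$ stacked on $G$. We use only these rows of $y$. We first show that there is a constant $C_0$ such that, w.h.p.,
$$\|h\|\le C_0\left(\|Ah\|+\|h_{S^c}\|_1/\sqrt N\right)\quad\text{for all }h\in\mathbb R^N.\tag{20}$$

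**Few directions on the support are poorly measured.** Apply (19) with $\zeta=\sqrt\varepsilon/10$, and set $\sigma=\zeta'/2$. Let $\mathcal V\subset\mathbb R^S$ be spanned by the eigenvectors of $T_S^TT_S$ with eigenvalue below $\sigma^2$. Let $v$ be the projection of $s$ on $\mathcal V$.

Given $(T,S)$, the vector $s_S$ is standard Gaussian, so the reflected signal $s'=s-2v$ has the same law as $s$. Moreover $\|Ts-Ts'\|\le2\sigma\|s\|\le\zeta'\sqrt N$ w.h.p. By (19), $\tilde x(Ts)$ is within $\zeta\sqrt N$ of both $s$ and $s'$, and so $\|v\|\le\zeta\sqrt N$. Conditionally, $\|v\|^2$ is chi-squared with $\dim\mathcal V$ degrees of freedom. Hence $\dim\mathcal V\le4\zeta^2N=\varepsilon N/25$ w.h.p.

**The Gaussian rows control these directions.** For $r>0$, let $\Omega$ be the set of unit vectors $h$ with $\|Th\|\le r$ and $\|h_{S^c}\|_1\le r\sqrt N$. Let $T^\sharp$ be the pseudo-inverse of $T_S$ with the singular values below $\sigma$ removed. Then $\|T^\sharp\|\le1/\sigma$ and
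$$h=\Pi_{\mathcal V}h+T^\sharp Th+(I-T^\sharp T)h_{S^c}.$$

Let $g$ be standard Gaussian. The coordinates of $g'=(I-T^\sharp T)^Tg$ have variance at most $C_1^2$, where $C_1=1+C_T/\sigma$. Split them according to whether $|g_i'|\le r^{-1/2}$. For $h\in\Omega$, the small coordinates contribute at most $\sqrt{rN}$ to $\langle g',h_{S^c}\rangle$. The large ones have mean squared norm at most $3C_1^4rN$, by the fourth moment. Therefore
$$\omega:=\mathbb E\sup_{h\in\Omega}\langle g,h\rangle\le\sqrt{\dim\mathcal V}+\frac{r\sqrt N}\sigma+(1+2C_1^2)\sqrt{rN}.$$
For a small enough constant $r$, this is at most $\sqrt{\varepsilon N}/2$.

Gordon's theorem [20] states that a standard Gaussian matrix with $k$ rows maps every $h\in\Omega$ to a vector of norm at least $\sqrt{k-1}-\omega-t$, with probability at least $1-e^{-t^2/2}$. So w.h.p. $\|Gh\|\ge\sqrt\varepsilon/3$ on $\Omega$. This proves (20) with $1/C_0=\min\{r,\sqrt\varepsilon/3\}$.

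**The convex program.** Run the block decoder with a new accuracy $\zeta_1$, and let $\zeta_1'$ be the corresponding noise tolerance in (19). Set $\hat S=\{i:|\tilde x_i|>\sqrt{\zeta_1}\}$. Let $\hat x$ minimize
$$\|Ax-y\|+\|x_{\hat S^c}\|_1/\sqrt N\qquad\text{over }\|x\|\le\sqrt N,$$
and set $h=\hat x-s$. The signal $s$ is feasible w.h.p.

Suppose first that $\|\xi\|\le\zeta_1'\sqrt N$. An index in $S\triangle\hat S$ has either $0<|s_i|\le2\sqrt{\zeta_1}$ or $|\tilde x_i-s_i|>\sqrt{\zeta_1}$. So w.h.p. $|S\triangle\hat S|\le\kappa N$ for all such $\xi$, where $\kappa=2\sqrt{\zeta_1}+\zeta_1$. Comparing the objective at $\hat x$ and at $s$ gives
$$\|Ah\|+\frac{\|h_{S^c}\|_1}{\sqrt N}\le2\|\xi\|+\frac{\|h_{S\triangle\hat S}\|_1}{\sqrt N}\le2\|\xi\|+\sqrt\kappa\,\|h\|.$$
Choose $\zeta_1$ so that $C_0\sqrt\kappa\le1/2$. Then (20) gives $\|h\|\le4C_0\|\xi\|$.

If instead $\|\xi\|>\zeta_1'\sqrt N$, then $\|h\|\le2\sqrt N\le2\|\xi\|/\zeta_1'$. This completes the proof. ∎

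## References

[1] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices, *J. Stat. Mech.* P08009 (2012); arXiv:1206.3953.

[2] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, Statistical-physics-based reconstruction in compressed sensing, *Phys. Rev. X* **2**, 021005 (2012).

[3] D. L. Donoho, A. Javanmard and A. Montanari, Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing, *IEEE Trans. Inf. Theory* **59** (2013); arXiv:1112.0708.

[4] A. Javanmard and A. Montanari, State evolution for general approximate message passing algorithms, with applications to spatial coupling, *Inf. Inference* **2** (2013); arXiv:1211.5164.

[5] S. Kudekar and H. D. Pfister, The effect of spatial coupling on compressive sensing, *Proc. Allerton* (2010); arXiv:1010.6020.

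[6] A. Javanmard and A. Montanari, Subsampling at information theoretically optimal rates, *Proc. ISIT* (2012); arXiv:1202.2525.

[7] F. Caltagirone and L. Zdeborová, Properties of spatial coupling in compressed sensing, arXiv:1401.6380.

[8] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* **28** (2008).

[9] A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin, The restricted isometry property for random block diagonal matrices, *Appl. Comput. Harmon. Anal.* **38** (2015).

[10] I. Y. Chun and B. Adcock, Uniform recovery from subgaussian multi-sensor measurements, arXiv:1610.05758.

[11] S. Kudekar, T. Richardson and R. Urbanke, Spatially coupled ensembles universally achieve capacity under belief propagation, *IEEE Trans. Inf. Theory* **59** (2013).

[12] Y. Wu and S. Verdú, Optimal phase transitions in compressed sensing, *IEEE Trans. Inf. Theory* **58** (2012); arXiv:1111.6822.

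[13] D. Guo, Y. Wu, S. Shamai and S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, *IEEE Trans. Inf. Theory* **57** (2011).

[14] E. Price and D. P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, *Proc. FOCS* (2011).

[15] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).

[16] S. L. Kleiman, The transversality of a general translate, *Compositio Math.* **28** (1974).

[17] Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inf. Theory* **56** (2010); arXiv:math/0611343.

[18] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001).

[19] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200 (Springer, 1986).

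[20] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317 (Springer, 1988).

[21] N. Vaswani and W. Lu, Modified-CS: modifying compressive sensing for problems with partially known support, *IEEE Trans. Signal Process.* **58** (2010).
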